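# UNIQUENESS AND NONUNIQUENESS FOR THE HAMILTON–JACOBI EQUATION OF THE PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $u_t+H(t,x,\nabla u)=0$ is studied for superlinear Hamiltonians, with no Lipschitz-type condition in time or state. A real-analytic Hamiltonian on the circle, strictly convex and superlinear in the momentum, is constructed for which one analytic initial function gives a continuum of continuous viscosity solutions. For continuous, spatially periodic Lagrangians, convex in the velocity and growing between $|v|^2$ and $|v|^2\omega(|v|)$ with $\omega$ nondecreasing, uniqueness holds throughout the class exactly when $\int^\infty d\lambda/(\lambda\omega(\lambda))$ diverges. In contrast, continuous subsolutions and supersolutions can be compared, on bounded cylinders or on the torus, for every continuous superlinear Hamiltonian that is globally subanalytic (for instance, polynomial) and is convex or suitably star-shaped in the momentum. The reason is that such data are automatically Aubin continuous along a Lipschitz vector field, except at finitely many times.

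**Key words.** Problem of Bolza, viscosity solution, comparison principle, Aubin continuity, Lavrentiev phenomenon, Lipschitz stratification

**AMS subject classifications.** 49L25, 35F21, 49J52, 32B20

## 1. Introduction.

Dynamic programming embeds a problem of Bolza in the family

$$(\mathcal P_{t,x})\qquad \text{minimize }\ \Lambda_t[y]:=g(y(0))+\int_0^t L(s,y(s),\dot y(s))\,ds\quad\text{subject to } y(t)=x,$$

where $y$ ranges over absolutely continuous functions ("arcs"). It associates with this family the Cauchy problem

$$u_t+H(t,x,\nabla u)=0,\qquad u(0,\cdot)=g, \tag{1.1}$$

in which $H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$. To use (1.1) for computing optimal values or certifying optimality, one must know that its viscosity solution is unique.

The usual hypothesis for uniqueness [5, 6, 9] is

$$|H(t,x,p)-H(t,x',p)|\le K(1+|p|)\,|x-x'|, \tag{1.2}$$

or a variant with a modulus of continuity. The same inequality is the strong Lipschitz condition under which Clarke [8] derived Hamiltonian necessary conditions. It is restrictive, since it already fails for $L=\frac12(1+x^2)v^2$. Loewen and Rockafellar [16] showed that in necessary conditions it can be replaced by Aubin continuity of $x\mapsto\operatorname{epi}L(t,x,\cdot)$, with a controlled modulus along the optimal arc. Galbraith [13] carried this idea over to (1.1), assuming that the modulus grows at most linearly.

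All these conditions limit the variation of the data in $(t,x)$ at large velocities or momenta. Is any such limit needed in the classical setting of Tonelli, where $L$ is smooth, strictly convex and superlinear in $v$? There Aubin continuity holds at every point, but its modulus is uncontrolled. If $H$ is independent of $t$, or depends on it mildly, Lipschitz data give Lipschitz solutions and uniqueness follows [6]. The question concerns general time dependence.

The pathologies in the literature are of other kinds. Misztela [17] found two lower semicontinuous solutions for a Hamiltonian of linear growth. Ghoshal, Sylla and Venkatesh [14] treat entropy solutions of conservation laws with space-dependent flux. Tran and Yu [22] construct a function solving $H(\nabla u)=c$ for many values of $c$, with $H$ bounded and nonconvex. The Lavrentiev gap of Ball and Mizel [4] is a natural suspect, but a gap need not produce two *continuous* solutions. Theorem 2.3 below shows that for polynomial Tonelli Lagrangians it never does.

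This paper gives three answers. First, uniqueness of continuous solutions fails in Tonelli's setting, even for real-analytic data on the circle. Second, the failure has an exact threshold in terms of growth alone. For continuous periodic $H$, convex in $p$, the bounds

$$c\,|p|^2/\log^\alpha(2+|p|)-C\le H(t,x,p)\le C(1+|p|^2)$$

imply uniqueness when $\alpha=1$, and do not when $\alpha>1$. Third, for convex superlinear Hamiltonians that are semialgebraic or globally subanalytic, no condition like (1.2) and no further growth restriction is needed. This last result extends to a class of nonconvex Hamiltonians.

Several ideas come from earlier work. Cantor singular sets for one-dimensional minimizers go back to Davie [11]; see also Gratwick [15]. For multiple integrals, fractal Lavrentiev gaps appear in [2, 12], and logarithmic thresholds for the gap in [3]. Section 4 uses Lipschitz truncation, as in Acerbi and Fusco [1]. Section 5 regularizes in one direction and controls the others by coercivity, as Barles and Chasseigne [7] do for stratified problems. Section 6 rests on the Lipschitz stratifications of Mostowski [18] and Parusiński [19]. It complements the theorem of Daniilidis and Pang [10], which gives Aubin continuity of tame multifunctions away from a set of lower dimension. Here we need an estimate that holds on and near that set.

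## 2. The Main Results.

Write $z=(t,x)$ and $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Functions on $\mathbb T^n$ are regarded as periodic functions on $\mathbb R^n$. A function $u$ is a *subsolution* if $\sigma+H(z,p)\le0$ for every Fréchet supergradient $(\sigma,p)$ of $u$ at every interior point $z$. It is a *supersolution* if the reverse inequality holds for subgradients, and a *solution* if it is both. All of these are required to be continuous up to the boundary.

Let $V(t,x)$ be the infimum in $(\mathcal P_{t,x})$, and let $W(t,x)$ be the infimum over Lipschitz arcs. Fix a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$, and put

$$I(\omega):=\int_1^\infty\frac{d\lambda}{\lambda\,\omega(\lambda)}.$$

Hypotheses (H1)–(H4) are listed after the theorems.

**THEOREM 2.1.** *Suppose $I(\omega)<\infty$. There exist $T>0$, a real-analytic function $g$ on $\mathbb T$, and a real-analytic Lagrangian $L$ on $\mathbb R\times\mathbb T\times\mathbb R$ satisfying* (H1) *and $L_{vv}\ge1$, with the following properties.*

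(a) *$H$ is real-analytic, and is strictly convex and superlinear in $p$.*

(b) *$V$ and $W$ are continuous on $[0,T]\times\mathbb T$, and $V\ne W$.*

(c) *For every $c\ge0$, the function $\min\{W,V+c\}$ is a solution of* (1.1).

*In particular,* (1.1) *has a continuum of continuous solutions on $[0,T]\times\mathbb T$.*

Adding $v_2^2+\dots+v_n^2$ to $L$ gives an example in every dimension.

**THEOREM 2.2.** *Assume* (H1) *and $I(\omega)=\infty$. If $u$ is a subsolution and $w$ a supersolution on $[0,T]\times\mathbb T^n$, with $u(0,\cdot)\le w(0,\cdot)$, then $u\le w$. Any solution of* (1.1) *coincides with $V$.*

**THEOREM 2.3.** *Assume* (H2)–(H4). *Let $\Omega$ be a bounded open subset of $\mathbb R^n$, or let $\Omega=\mathbb T^n$ if $H$ is periodic in $x$. Let $u$ be a subsolution and $w$ a supersolution on $[0,T]\times\overline\Omega$. If $u\le w$ on $\{0\}\times\overline\Omega$ and on $[0,T]\times\partial\Omega$, then $u\le w$ everywhere.*

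**Hypotheses.** The first concerns the Lagrangian. The other three concern a function $H$ on $[0,T]\times\mathbb R^n\times\mathbb R^n$, which need not come from a Lagrangian.

(H1) $L$ is continuous on $[0,T]\times\mathbb T^n\times\mathbb R^n$ and convex in $v$. For some constants $c_0,C_0>0$,
$$c_0|v|^2-C_0\le L(t,x,v)\le C_0\big(1+|v|^2\omega(|v|)\big).$$

(H2) $H$ is continuous, and $H(z,p)/|p|\to\infty$ as $|p|\to\infty$, uniformly for bounded $z$.

(H3) For each bounded set of points $z$ there are constants $r,C>0$ such that
$$H(z,\mu p+(1-\mu)q)\le\mu H(z,p)+(1-\mu)C\qquad\forall p\in\mathbb R^n,\ |q|\le r,\ \mu\in[0,1].$$

(H4) For each box $B\subset\mathbb R^n$, the restriction of $H$ to $[0,T]\times B\times\mathbb R^n$ is globally subanalytic.

Condition (H3) says that $\operatorname{epi}H(z,\cdot)$ is star-shaped about a small ball. It holds for every continuous $H$ that is convex in $p$, and it is preserved by finite sums, maxima and minima. Whether it can be omitted from Theorem 2.3 is not decided here.

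Condition (H4) covers all semialgebraic Hamiltonians, and all polynomials in $p$ whose coefficients are analytic in $(t,x)$. Thus Theorem 2.3 applies to $H=p^2+|x^3-t|^{1/2}p^6$, and to the conjugate of any polynomial Lagrangian that is convex and locally uniformly superlinear in $v$. By Theorem 2.1, real analyticity cannot take the place of (H4).

**The Method of Proof.** For Theorem 2.1 we lower the Lagrangian in thin tubes around one arc, whose speed becomes infinite on a Cantor set. The reductions act only at high speeds, so a Lipschitz arc can use only finitely many of them. The resulting Lavrentiev gap is spread over the Cantor set without concentrating at any point, and this keeps $V$ and $W$ continuous. Section 4 shows that no gap can occur when $I(\omega)=\infty$. Theorem 2.3 is reduced in Section 5 to a directional form of Aubin continuity, which Section 6 derives from (H4).

## 3. Proof of the Nonuniqueness Theorem.

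**An upper envelope.** The numbers $a_j=1/\omega(2^{j-1})$, $j\ge0$, are nonincreasing and summable. Define $\kappa$ by

$$\frac1{\kappa(v)}=\sum_{j\ge0}\frac{a_j-a_{j+1}}{1+4^{-j}v^2}.$$

This function is smooth, even and nondecreasing in $|v|$. It satisfies

$$1\le\kappa(v)\le\kappa(0)(1+v^2),\qquad \kappa(2v)\le4\kappa(v).$$

Keeping only the terms with $2^j\ge|v|$ shows that $\kappa(v)\le2\omega(|v|)$ for $|v|\ge1$. Moreover,

$$\sum_{i\ge0}\frac1{\kappa(2^i)}\le\sum_{j\ge0}(j+2)(a_j-a_{j+1})<\infty. \tag{3.1}$$

Let $\Phi''=2\kappa$ and $\Phi(0)=\Phi'(0)=0$. The formula $\Phi(v)=2v^2\int_0^1(1-s)\kappa(sv)\,ds$ gives

$$\max\{v^2,\tfrac1{16}v^2\kappa(v)\}\le\Phi(v)\le v^2\kappa(v),\qquad 4\Phi(v)\le\Phi(2v)\le16\Phi(v). \tag{3.2}$$

By convexity, $\Phi(a+b)\le8\Phi(a)+8\Phi(b)$.

**A singular arc.** Let $N\ge4$ be an integer, to be chosen later. For $k\ge0$ put

$$v_k=2^{N+k},\qquad\theta_k=\frac1{\kappa(v_k)},\qquad\ell_k=\frac{2^{-k}}{\Phi(v_k)},\qquad T=\ell_0.$$

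Then $T\le4^{-N}$ and $\frac1{32}\le\ell_{k+1}/\ell_k\le\frac18$.

The *interval of level* $0$ is $[0,T]$. Inside each interval of level $k$, place two closed intervals of level $k+1$, each of length $\ell_{k+1}$, so as to leave three open intervals of equal length. These three are the *gaps of level* $k$. Their length is at least $\ell_k/4$.

Let $K$ be the resulting Cantor set. Let $\nu$ be the probability measure on $K$ that gives mass $2^{-k}$ to each interval of level $k$. Points of $K$ are at distance at least $\ell_k/4$ from the ends of the intervals of level $k$. Consequently

$$\operatorname{dist}(s,K)\ge\ell_{k+1}/4\quad\text{if } s \text{ lies in the closure of a gap of level } k. \tag{3.3}$$

The gaps cover almost all of $[0,T]$. Define $\gamma$ by $\gamma(0)=0$ and $\dot\gamma=v_k$ on the gaps of level $k$. Write $\Delta_J\gamma$ for its increment over an interval $J$. If $J$ is an interval of level $k$, then

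$$\Delta_J\gamma\le\sum_{i\ge0}2^i\ell_{k+i}v_{k+i}\le2\ell_kv_k. \tag{3.4}$$

Thus $\gamma$ is an arc, and $\gamma(T)\le2^{1-N}$.

**LEMMA 3.1.** *For a nondegenerate interval $J\subset[0,T]$, put $m(J)=|J|\,\Phi(\Delta_J\gamma/|J|)$. Then*

(a) *$m(J)\ge2^{-7}\nu(J)$;*

(b) *$m(J)\to0$ as $|J|\to0$, uniformly in the position of $J$.*

*Proof.* For (a), we may assume that $J$ meets $K$. Let $k$ be the largest index with $|J|\le\ell_k/4$, or let $k=0$ if there is none. Then $J$ lies in one interval of level $k$. Hence $\nu(J)\le2^{-k}$, and $\dot\gamma\ge v_k$ a.e. on $J$. Since $|J|>\ell_{k+1}/4\ge2^{-7}\ell_k$, we get $m(J)\ge2^{-7}\ell_k\Phi(v_k)=2^{-7-k}$.

For (b), suppose $\ell_{k+1}<|J|\le\ell_k$. The intervals of level $k+1$ that meet $J$ have total length at most $3|J|$. Outside them, $\dot\gamma\le v_k$ on $J$. By (3.4), $\Delta_J\gamma\le(v_k+6v_{k+1})|J|=13v_k|J|$. Therefore $m(J)\le\ell_k\Phi(16v_k)\le16^4\,2^{-k}$. □

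**The Lagrangian.** Take a smooth even function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $R_k=v_k^{1/3}$ and

$$\kappa_k(v)=1+(\kappa(v)-1)\big[\theta_k+(1-\theta_k)\beta(v/R_k)\big].$$

Let $\Phi_k''=2\kappa_k$ and $\Phi_k(0)=\Phi_k'(0)=0$. Since $\max\{1,\theta_k\kappa\}\le\kappa_k\le\kappa$, we have

$$\max\{v^2,\theta_k\Phi\}\le\Phi_k\le\Phi,\qquad \Phi_k=\Phi\ \text{ on } [-R_k,R_k]. \tag{3.5}$$

Also $\kappa_k(v)\le2$ when $2R_k\le|v|\le v_k$. It follows that

$$\Phi_k(v_k)\le2v_k^2+4v_kR_k\kappa(2R_k)\le C_1v_k^2,\qquad C_1:=2+20\kappa(0). \tag{3.6}$$

Put $r_k=\ell_{k+1}/16$. For each gap $G$, of level $k=k(G)$, choose a smooth function $\chi_G$ with values in $[0,1]$ and compact support in

$$\{(t,x):t\in G,\ |x-\gamma(t)|\le r_k\}.$$

Require that $\chi_G(t,\gamma(t))=1$ for all $t\in G$ outside a set of measure at most $\theta_k|G|$. Call its support the *tube* of $G$. Extend $\chi_G$ periodically in $x$, and set

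$$L_0(t,x,v)=\Phi(v)-\sum_G\chi_G(t,x)\big(\Phi(v)-\Phi_{k(G)}(v)\big).$$

By (3.5), only finitely many terms are nonzero on any bounded set of velocities. So $L_0$ is smooth. Distinct gaps are disjoint, so $L_0(t,x,\cdot)$ is a convex combination of $\Phi$ and one $\Phi_k$. Hence $v^2\le L_0\le\Phi$ and $(L_0)_{vv}\ge2$.

Whitney's approximation theorem [24] says that a smooth function on an open subset of Euclidean space can be approximated, with its derivatives of order at most two, by a real-analytic function within any positive continuous error. Apply it to $L_0+\frac12$, extended to a tubular neighbourhood of $\mathbb R\times\mathbb T\times\mathbb R$ in $\mathbb R^4$. This gives a real-analytic $L$ with

$$L_0\le L\le L_0+1,\qquad L_{vv}\ge1.$$

Hypothesis (H1) holds by (3.2). The map $v\mapsto L_v(t,x,v)$ is an analytic diffeomorphism of $\mathbb R$, so assertion (a) of Theorem 2.1 follows from the implicit function theorem and the bound $L\le\Phi+1$.

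Finally, let $g(x)=M\sin^2\pi x$, with $M$ so large that $g(x)\ge1$ whenever $\operatorname{dist}(x,\mathbb Z)\ge r_0$.

**LEMMA 3.2.** *If $N$ is large enough, then $V(T,\gamma(T))<2^{-11}\le W(T,\gamma(T))$.*

*Proof.* The gaps of level $k$ have total length at most $2^k\ell_k=1/\Phi(v_k)$. By (3.2) and (3.6),

$$\Lambda_T[\gamma]\le T+\sum_k\frac{\Phi_k(v_k)+\theta_k\Phi(v_k)}{\Phi(v_k)}\le4^{-N}+(16C_1+1)\sum_{i\ge N}\frac1{\kappa(2^i)}.$$

By (3.1), this is less than $2^{-11}$ for large $N$.

Now let $y$ be a Lipschitz arc with $y(T)=\gamma(T)$. We may assume $\Lambda_T[y]<1$. Then $\int\dot y^2<1$, so $|y|\le\gamma(T)+\sqrt T<\frac14$ throughout. Hence $y$ meets no nontrivial translate of a tube, and $|y(0)|\le r_0$.

Only finitely many gaps $G$ have $R_{k(G)}<\|\dot y\|_\infty$. For each of these whose tube meets the graph of $y$, delete from $[0,T]$ the interval between the first and last meeting times. That interval lies in $G$, so it has $\nu$-measure zero. Finitely many intervals $J$ remain, of total $\nu$-measure one. On them, $L_0(t,y,\dot y)=\Phi(\dot y)$ a.e.

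Suppose one of these intervals $J$ meets $K$. Each endpoint $s$ of $J$ lies in the closure of a gap of some level $k$ for which $|y(s)-\gamma(s)|\le r_k$. By (3.3), and because $\dot\gamma\ge1$,

$$|y(s)-\gamma(s)|\le\tfrac14\operatorname{dist}(s,K)\le\tfrac14|J|\le\tfrac14\Delta_J\gamma.$$

Thus $\Delta_Jy\ge\frac12\Delta_J\gamma$. Jensen's inequality, (3.2) and Lemma 3.1(a) now give

$$\int_J\Phi(\dot y)\,dt\ge\tfrac1{16}m(J)\ge2^{-11}\nu(J).$$

Summing over $J$ yields $\Lambda_T[y]\ge2^{-11}$. □

Fix such an $N$, and put $A=\max g+2$. Constant arcs show that $0\le V\le W\le A-1$. So only arcs of cost at most $A$ matter, and these satisfy

$$|y(s)-y(s')|\le\sqrt{A|s-s'|}. \tag{3.7}$$

**LEMMA 3.3.** *$V$ and $W$ are continuous on $[0,T]\times\mathbb T$ and equal $g$ at $t=0$.*

*Proof.* Let $U$ be either function. By (3.7),

$$\min\{g(x'):|x'-x|\le\sqrt{At}\}\le U(t,x)\le g(x)+t.$$

This settles the case $t=0$. For $s<t$, the integral of $L$ along the segment from $(s,a)$ to $(t,x)$ is at most

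$$S(s,a;t,x):=(t-s)\Big[1+\Phi\Big(\frac{x-a}{t-s}\Big)\Big].$$

Fix $z=(t,x)$ with $t>0$, and fix $\varepsilon>0$.

*Claim.* *There are $h_*>0$ and $\delta\in(0,h_*/2]$ such that every arc $y$ of cost at most $A$ that ends within distance $\delta$ of $z$ has a time $s\le t-h_*$ with $S(s,y(s);z)\le\varepsilon$.*

Grant the claim. The points $(s,y(s))$ in it range over a bounded set. After reducing $\delta$, we therefore have $S(s,y(s);z'')\le2\varepsilon$ for all $z''$ within $\delta$ of $z$. Follow $y$ up to time $s$, and then follow the segment to $z''$. The new arc is Lipschitz if $y$ is. Since $L\ge0$, this proves $U(z'')\le U(z')+2\varepsilon$ for all $z',z''$ within $\delta$ of $z$. So $U$ is continuous at $z$.

To prove the claim, take a small $h_1\in(0,t)$ and a large integer $j$. Put

$$h_{i+1}=h_i^2,\qquad h_*=h_{j+1},\qquad\delta=h_*/2,\qquad J=[t-h_1,t-h_*].$$

By (3.7), with $C_2=1+\sqrt{2A}$,

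$$|y(s)-x|\le C_2\sqrt{t-s}\qquad\forall s\in J. \tag{3.8}$$

In particular, the graph of $y$ over $J$ lies in a neighbourhood of $z$ that shrinks with $h_1$. Let $\Gamma$ consist of the points $(s,\gamma(s))$, $s\in K$, and their integer translates in $x$.

If $z\notin\Gamma$, some neighbourhood of $z$ meets only finitely many tubes. By (3.5), $L\ge\theta\Phi$ there, for some $\theta>0$ depending only on $z$.

If $z\in\Gamma$, we may assume $x=\gamma(t)$. Suppose that $(s,y(s))$ lies in a tube for some $s\in J$. Then (3.3) gives $|y(s)-\gamma(s)|\le t-s$, so $|x-y(s)|\le2(\gamma(t)-\gamma(s))$. Hence

$$S(s,y(s);z)\le h_1+16\,m([s,t]).$$

By Lemma 3.1(b), this is at most $\varepsilon$ when $h_1$ is small, as required. If there is no such $s$, then $L\ge\Phi$ along $y$ on $J$, and we put $\theta=1$.

In the cases that remain, $\int_J\Phi(\dot y)\le A/\theta$. So for some $i\le j$, the integral of $\Phi(\dot y)$ from $s=t-h_i$ to $s'=t-h_{i+1}$ is at most $A/(\theta j)$. Jensen's inequality and $\Phi(0)=0$ give

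$$h_i\,\Phi\Big(\frac{y(s')-y(s)}{h_i}\Big)\le\frac A{\theta j}.$$

Also $|x-y(s')|\le C_2h_i$ by (3.8). Therefore

$$S(s,y(s);z)\le h_1\big(1+8\Phi(C_2)\big)+\frac{8A}{\theta j}.$$

Choosing first $h_1$ and then $j$ makes this at most $\varepsilon$. □

Lemmas 3.2 and 3.3 prove assertion (b). For (c), note that both $U=V$ and $U=W$ satisfy

$$U(t,x)\le U(t-h,x-hv)+\int_{t-h}^tL\big(s,x-(t-s)v,v\big)\,ds \tag{3.9}$$

for every $v$ and every $h\in(0,t]$. So does $\min\{W,V+c\}$. Dividing by $h$ and letting $h\downarrow0$ shows that a continuous function satisfying (3.9) is a subsolution.

Suppose that $V$ or $W$, call it $U$, is not a supersolution. Then there are an interior point $z=(t,x)$, a number $\eta>0$ and a $C^1$ function $\varphi$ such that $\varphi(z)=U(z)$, while $\varphi\le U$ and $\varphi_t+H(\cdot,\varphi_x)\le-\eta$ near $z$. By (3.7), there is $h>0$ such that every admissible arc of cost at most $A$ ending at $z$ stays in that neighbourhood during $[t-h,t]$. There we have

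$$L(s,y,\dot y)\ge\varphi_x\dot y-H(s,y,\varphi_x)\ge\frac d{ds}\varphi(s,y(s))+\eta.$$

Hence $\Lambda_t[y]\ge U(z)+\eta h$ for all these arcs, contrary to the definition of $U$.

Thus $V$ and $W$ are supersolutions, and so is $\min\{W,V+c\}$. These minima all equal $g$ at $t=0$. They are distinct for $0\le c\le(W-V)(T,\gamma(T))$. This proves Theorem 2.1.

## 4. The Growth Threshold.

Under (H1), the Hamiltonian is finite and continuous. The first lemma is a version of standard facts. Its proof is included because nothing is assumed about the modulus of continuity of $H$.

**LEMMA 4.1.** *Assume* (H1), *and let $g$ be continuous and periodic. Every subsolution $u$ with $u(0,\cdot)\le g$ satisfies $u\le W$. Every supersolution $w$ with $w(0,\cdot)\ge g$ satisfies $w\ge V$.*

*Proof.* For each fixed $v$, the function $u$ satisfies $u_t+\langle v,\nabla u\rangle\le L(t,x,v)$ in the viscosity sense. This linear inequality integrates along segments of slope $v$ [5, Chap. II]. Hence $u(t,y(t))\le\Lambda_t[y]$ for polygonal arcs. Interpolation and bounded convergence extend the inequality to Lipschitz arcs.

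For the second assertion, put

$$H_k(t,x,p)=\sup_{x'}\{H(t,x',p)-k|x-x'|\}.$$

These functions are continuous and convex in $p$, and they decrease to $H$. Their conjugates $L_k$ satisfy (H1) with the same constants, are Lipschitz of rank $k$ in $x$, and increase to $L$. Take periodic Lipschitz functions $g_k\uparrow g$, and let $V_k$ be the value function for $(L_k,g_k)$.

Translating arcs shows that $V_k$ is Lipschitz in $x$. The bounds in (H1) then make it Lipschitz in $t$. It satisfies (3.9) for $L_k$, hence for $L$, so it is a subsolution for $H$. Comparison between a Lipschitz subsolution and a continuous supersolution on the torus requires only continuity of $H$ [6, Chap. 2]. Thus $V_k\le w$.

Fix $(t,x)$, and choose arcs $y_k$ within $1/k$ of optimality for $V_k(t,x)$. They are bounded in $W^{1,2}$, so a subsequence converges weakly and uniformly to an arc $y$ with $y(t)=x$. For each $j$, weak lower semicontinuity gives

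$$g_j(y(0))+\int_0^tL_j(s,y,\dot y)\,ds\le\lim_kV_k(t,x)\le w(t,x).$$

Letting $j\to\infty$ yields $V(t,x)\le w(t,x)$. □

**LEMMA 4.2.** *If* (H1) *holds and $I(\omega)=\infty$, then $V=W$.*

*Proof.* Let $y$ be an arc on $[0,t]$ of finite cost. Then $\dot y\in L^2$. Let $f(s)$ be the supremum of the averages of $|\dot y|$ over subintervals of $[0,t]$ containing $s$, and put $O_\lambda=\{f>\lambda\}$. This set is relatively open. The Hardy–Littlewood theorem gives

$$\int_0^\infty\lambda|O_\lambda|\,d\lambda=\tfrac12\int_0^tf^2\,ds<\infty.$$

Since $I(\omega)=\infty$, it follows that $\lambda^2\omega(\lambda)|O_\lambda|\to0$ along some sequence $\lambda\to\infty$.

For large $\lambda$, each component of $O_\lambda$ has an endpoint outside $O_\lambda$. So the average of $|\dot y|$ over that component is at most $\lambda$. Replace $y$ by its affine interpolant on each component. The resulting arc $y_\lambda$ has the same endpoints as $y$ and satisfies $|\dot y_\lambda|\le\lambda$ a.e. Off $O_\lambda$, the two arcs and their derivatives agree a.e. Hence

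$$\Lambda_t[y_\lambda]\le\Lambda_t[y]+C_0\big(2+\lambda^2\omega(\lambda)\big)|O_\lambda|.$$

The last term tends to zero along the chosen sequence. □

With $g=u(0,\cdot)$, the two lemmas give $u\le W=V\le w$. This proves Theorem 2.2.

## 5. Comparison under Directional Aubin Continuity.

For a continuous Hamiltonian, consider the multifunction

$$E(z):=\{(\sigma,p):\sigma+H(z,p)\ge0\}.$$

Its values are the epigraphs of the functions $-H(z,\cdot)$, so $\operatorname{dist}(e,E(z))$ is continuous in $(z,e)$.

**DEFINITION 5.1.** *A point $z_0$ is **regular** if there is a bounded Lipschitz map $\xi:\mathbb R^{1+n}\to\mathbb R^n$ such that the flow $\phi_s$ of $Z=(1,\xi)$ satisfies*

$$\operatorname{dist}\big(e,E(\phi_s(z))\big)\le C|s|\,(1+|e|)\qquad\forall e\in E(z), \tag{5.1}$$

*for some constant $C$ and all $(s,z)$ near $(0,z_0)$.*

This is Aubin continuity with a linearly growing modulus, but it is required only along the orbits of one vector field.

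**THEOREM 5.2.** *Assume* (H2) *and* (H3). *Let $\Omega$ be as in Theorem* 2.3. *Suppose there is a finite set $D$ such that every point of $((0,T)\setminus D)\times\Omega$ is regular. Then the conclusion of Theorem* 2.3 *holds.*

*Proof.* Let $a<b$ be consecutive points of $(D\cap[0,T])\cup\{0,T\}$, and suppose $u\le w$ at time $a$. It suffices to prove $u\le w$ for $a<t<b$. Continuity then gives the inequality at time $b$, and the argument can be repeated.

Suppose not. Choose a small $\eta>0$, and then $\mu<1$ close to $1$. Put $u_1=\mu u-\eta/(b-t)$. Then $u_1-w$ is positive somewhere, and negative on the initial and lateral boundary. So it attains its maximum at a point $z_0\in(a,b)\times\Omega$.

If $(\sigma,p)$ is a supergradient of $u_1$ at $z$, then (H3) gives

$$\sigma+H(z,p+q)\le-\eta/T^2+(1-\mu)C\qquad\text{whenever }|q|\le(1-\mu)r.$$

The right side is negative when $\mu$ is close enough to $1$. Hence these supergradients stay at a fixed positive distance from $E(z)$.

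Put $u_2=u_1-|z-z_0|^2$. On a small closed ball $B$ about $z_0$, the function $u_2-w$ has a strict maximum at $z_0$. Moreover, for some $\rho>0$,

$$\operatorname{dist}(P,E(z))\ge\rho\quad\text{for every supergradient } P \text{ of } u_2 \text{ at } z\in B. \tag{5.2}$$

Take $Z=(1,\xi)$ from Definition 5.1. Let $Z^j=(1,\xi^j)$ be mollifications that converge uniformly to $Z$, with flows $\phi^j_s$. They have the same bound and Lipschitz rank as $Z$. For $\varepsilon>0$, maximize

$$u_2(z')-w(z)-\frac{s^2}\varepsilon-j\,|z'-\phi^j_s(z)|^2$$

over $(z,z',s)\in B\times B\times[-1,1]$.

As $j\to\infty$, a subsequence of the maximizers converges to a triple $(z_\varepsilon,z'_\varepsilon,s_\varepsilon)$ with $z'_\varepsilon=\phi_{s_\varepsilon}(z_\varepsilon)$ and

$$u_2(z'_\varepsilon)-w(z_\varepsilon)-s_\varepsilon^2/\varepsilon\ge(u_2-w)(z_0).$$

Since the maximum at $z_0$ is strict, it follows that

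$$z_\varepsilon\to z_0,\qquad z'_\varepsilon\to z_0,\qquad s_\varepsilon^2/\varepsilon\to0\qquad\text{as }\varepsilon\downarrow0. \tag{5.3}$$

So for small $\varepsilon$, and large $j$ in the subsequence, the maximizer $(z,z',s)$ is interior.

At such a maximizer, $P'=2j(z'-\phi^j_s(z))$ is a supergradient of $u_2$ at $z'$. The vector $P=D\phi^j_s(z)^{\mathsf T}P'$ is a subgradient of $w$ at $z$, so $P\in E(z)$. Differentiation in $s$ gives

$$\langle P',Z^j(\phi^j_s(z))\rangle=2s/\varepsilon.$$

Write $P'=(\sigma',p')$. In what follows, $C$ denotes constants independent of $j$ and $\varepsilon$. By (5.2) and (H2),

$$\sigma'\le-H(z',p')\le C-(1+\|\xi\|_\infty)|p'|.$$

The last two displays bound first $|p'|$ and then $|\sigma'|$, giving $|P'|\le C(1+|s|/\varepsilon)$. The uniform Lipschitz bound on $Z^j$ also gives $|P-P'|\le C|s||P'|$.

We can therefore let $j\to\infty$ along a further subsequence. The limits, still denoted $P$ and $P'$, satisfy the same bounds. They also satisfy $P\in E(z_\varepsilon)$ and $\operatorname{dist}(P',E(z'_\varepsilon))\ge\rho$. Now (5.1) yields

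$$\rho\le|P'-P|+\operatorname{dist}\big(P,E(\phi_{s_\varepsilon}(z_\varepsilon))\big)\le C\big(|s_\varepsilon|+s_\varepsilon^2/\varepsilon\big).$$

This contradicts (5.3). □

## 6. On Aubin Continuity for Subanalytic Data.

This section supplies the hypothesis of Theorem 5.2. It uses neither growth nor convexity.

Call a set or function *tame* if it is globally subanalytic. We use the following standard facts [23].

- Tameness is preserved by first-order definitions, and tame multifunctions have tame selections.
- Tame maps on open sets are $C^1$ off a nowhere dense tame set.
- A tame set with empty interior is nowhere dense and null. It meets almost every line of a given direction in a finite set.
- A tame function of $\tau>0$ is bounded by a power of $1/\tau$ as $\tau\downarrow0$.

Two deeper results are also needed.

(T1) *Puiseux's theorem with parameters* [21], [23, §1.8]. Let $f$ be tame on $B\times(0,1)$, where $B$ is an open ball. For each $z_0\in B$ outside a nowhere dense tame set, one of the following holds for all $z$ near $z_0$ and all small $\tau>0$. Either $f(z,\tau)=0$, or $f(z,\tau)=\tau^\alpha a(z,\tau^{1/j})$, where $\alpha$ is rational, $j$ is a positive integer, and $a$ is analytic and nonzero near $(z_0,0)$.

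(T2) *Lipschitz stratification* [19]. Let $\Sigma$ be a compact subanalytic set, with finitely many given compact subanalytic subsets. Then $\Sigma$ has a finite partition into subanalytic $C^1$ manifolds, called strata, such that each given subset is a union of strata and the following holds. Every vector tangent to a stratum at a point is the value there of a Lipschitz vector field on $\Sigma$ that is everywhere tangent to the strata.

The last property is a case of the extension property that characterizes Lipschitz stratifications (see also [20, §2.2]). One prescribes the vector at the point and zero on the strata of lower dimension, and then extends one dimension at a time.

**THEOREM 6.1.** *Let $H$ be continuous and satisfy* (H4). *Let $O$ be the product of $(0,T)$ with an open box. Then there is a finite set $D$ such that every $(t,x)\in O$ with $t\notin D$ is regular.*

Put $d=1+n$, and define on $O\times\mathbb R^d$

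$$\psi(z,e):=1+|e|+\operatorname{dist}(e,E(z)).$$

This function is tame and continuous, and it is Lipschitz of rank $2$ in $e$. Let $\mathcal R$ be an open dense tame subset of $O\times\mathbb R^d$ on which $\psi$ is $C^1$. The first lemma reduces the infinite family of functions $\psi(\cdot,e)$ to a finite one.

**LEMMA 6.2.** *There are an open dense tame set $U\subset O$ and tame $C^1$ functions $f_1,\dots,f_m$ on $U$ with the following properties.*

(a) *$\log\psi$ is locally Lipschitz on $U\times\mathbb R^d$.*

(b) *If $z\in U$ and $|\langle\nabla f_i(z),\zeta\rangle|\le C|f_i(z)|$ for all $i$, then*

$$|\langle\nabla_z\log\psi(z,e),\zeta\rangle|\le6dC\qquad\text{whenever }(z,e)\in\mathcal R.$$

*Proof.* Put $\Gamma(z)=\{\nabla_z\log\psi(z,e):(z,e)\in\mathcal R\}$. This set is nonempty off a nowhere dense tame set. Suppose that $e(\cdot)$ is a $C^1$ map with graph in $\mathcal R$, and put $f(z)=\psi(z,e(z))$. The chain rule gives

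$$|\langle\nabla_z\log\psi(z,e(z)),\zeta\rangle|\le\frac{|\langle\nabla f(z),\zeta\rangle|}{f(z)}+\frac{2|De(z)\zeta|}{1+|e(z)|}. \tag{6.1}$$

We first show that $\Gamma(z)$ is bounded off a nowhere dense tame set. Otherwise it is unbounded for all $z$ in some ball $B$. Select a tame map $e(z,\tau)$ on $B\times(0,1)$ such that

$$(z,e(z,\tau))\in\mathcal R,\qquad|\nabla_z\log\psi(z,e(z,\tau))|\ge1/\tau.$$

Apply (T1) to $\psi(z,e(z,\tau))$ and to the components of $e(z,\tau)$. At a suitable $z_0$, each of these functions $h$ is $C^1$ in $z$ and satisfies $|\nabla_zh|\le C|h|$ for all small $\tau$, with $C$ independent of $\tau$. Then (6.1) gives $1/\tau\le3C$, which is impossible.

Now suppose that $\Gamma(z)$ is nonempty and bounded. Choose in it a basis of its linear span whose parallelepiped has more than half the supremal volume. By Cramer's rule, every element of $\Gamma(z)$ has coefficients in $[-2,2]$ with respect to this basis. Add arbitrary elements of $\Gamma(z)$ to obtain a list of $d$ vectors.

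Tame selection therefore gives maps $e^1,\dots,e^d$, with graphs in $\mathcal R$, such that every element of $\Gamma(z)$ is a combination of the vectors

$$\gamma_i(z)=\nabla_z\log\psi(z,e^i(z))$$

with coefficients in $[-2,2]$. Let $U$ be an open dense tame set on which all the $e^i$ are defined and $C^1$. Take for $f_1,\dots,f_m$ the functions $\psi(z,e^i(z))$ and the components of the $e^i$.

Under the hypothesis of (b), inequality (6.1) gives $|\langle\gamma_i(z),\zeta\rangle|\le3C$. This proves (b).

The $\gamma_i$ are continuous on $U$. So $\nabla\log\psi$ is bounded on the part of $\mathcal R$ over any compact subset of $U$. The function $\log\psi$ is continuous, and almost every line in a coordinate direction meets the complement of $\mathcal R$ in $O\times\mathbb R^d$ in a finite set. Integration along these lines proves (a). □

Put $\delta(z)=\operatorname{dist}(z,\mathbb R^d\setminus U)$. The next lemma is a form of Parusiński's estimate for derivatives along stratified fields [19, §2]. We derive it from (T2).

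**LEMMA 6.3.** *There is a finite set $D$ with the following property. Near each $z_0=(t_0,x_0)\in O$ with $t_0\notin D$, there are a Lipschitz field $Z=(1,\xi)$ and a constant $C$ such that*

$$|\langle\nabla\delta,Z\rangle|\le C\delta\ \text{ a.e.},\qquad|\langle\nabla f_i,Z\rangle|\le C|f_i|\ \text{ on } U\quad(1\le i\le m). \tag{6.2}$$

*Proof.* The maximum of $|f_i|+|\nabla f_i|$ on the compact set $\{\delta\ge\tau\}$ is a tame function of $\tau$. So it is $O(\tau^{1-k})$ for some integer $k\ge1$. The functions $F_i=\delta^kf_i$, extended by zero outside $U$, are therefore tame and Lipschitz. Put $F_0=\delta$.

Let $\Sigma$ be the union of $\overline O\times\{0\}$ and the graphs of $F_0,\dots,F_m$ over $\overline O$. Apply (T2), with each of these sets as a given subset. Let $D$ be the set of critical values of the coordinate $t$ on the strata contained in $\overline O\times\{0\}$. A tame $C^1$ function has only finitely many critical values, so $D$ is finite.

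If $t_0\notin D$, the stratum through $(z_0,0)$ has a tangent vector there with $t$-component $1$. Extend it by (T2) to a Lipschitz field $(Y,\eta)$ on $\Sigma$, where $\eta$ denotes the last component. Tangency to the strata gives $\eta(z,0)=0$. At each point of $O$ where $F_i$ is differentiable, it also gives

$$\eta(z,F_i(z))=\langle\nabla F_i(z),Y(z,F_i(z))\rangle.$$

Consequently

$$|\langle\nabla F_i(z),Y(z,0)\rangle|\le|\eta(z,F_i(z))-\eta(z,0)|+|\nabla F_i(z)|\,|Y(z,F_i(z))-Y(z,0)|\le C|F_i(z)|.$$

Near $z_0$, divide $Y(\cdot,0)$ by its $t$-component to obtain $Z$. The case $i=0$ is the first inequality in (6.2). Since $f_i=F_i/\delta^k$, the other inequalities hold a.e. on $U$ near $z_0$, with a larger constant. By continuity they hold at every point of $U$ near $z_0$. □

*Proof of Theorem* 6.1. Take $D$ and $Z=(1,\xi)$ from Lemma 6.3. Extend $\xi$ from a small ball about $z_0$ to a bounded Lipschitz map on $\mathbb R^d$. Consider $(s,z)$ near $(0,z_0)$.

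The maps $\phi_s$ are bi-Lipschitz, so they preserve null sets. By Fubini's theorem, the first inequality in (6.2) holds at almost every time along almost every orbit. Gronwall's inequality gives

$$\delta(\phi_s(z))\ge\exp(-C|s|)\,\delta(z),$$

first for almost every $z$, and then for every $z$ by continuity. Thus orbits that start in $U$ remain in $U$.

For almost every $(z,e)$ with $z\in U$, the point $(\phi_s(z),e)$ lies in $\mathcal R$ for almost every $s$. By Lemma 6.2 and (6.2), the function $s\mapsto\log\psi(\phi_s(z),e)$ is then Lipschitz of rank $6dC$. Since $\psi$ is continuous and $U$ is dense, we obtain

$$\psi(\phi_s(z),e)\le\exp(6dC|s|)\,\psi(z,e)$$

for all $z$ near $z_0$ and all $e$. If $e\in E(z)$, then $\psi(z,e)=1+|e|$, and this inequality becomes

$$\operatorname{dist}\big(e,E(\phi_s(z))\big)\le\big(\exp(6dC|s|)-1\big)(1+|e|).$$

This gives (5.1). □

To prove Theorem 2.3, choose the open box in Theorem 6.1 to contain $\overline\Omega$, or to contain $[0,1]^n$ in the periodic case. Then apply Theorem 5.2.
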